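# Noise amplification by pseudo-moment matching: sharp worst-case bounds for tree-reweighted prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Wainwright, Jaakkola and Willsky [13] proposed fitting a Markov random field by pseudo-moment matching, and then applying tree-reweighted belief propagation to new noisy observations. We determine the worst-case mean squared error of this procedure over pairwise models, for any connected graph with a cycle, any fixed edge appearance probabilities, and any memoryless channel with positive densities. Our upper and lower bounds agree up to factors independent of the channel. On 3-connected graphs of bounded degree, these factors are also independent of the graph size.

The answer is governed by a weighted degree $D\ge 4/3$. For binary variables on a fixed graph, bit flips of rate $\varepsilon$ are amplified to a worst-case error $\Theta(\varepsilon^{1/D})$, whereas under Gaussian noise the worst-case error has optimal order exactly when $D\le2$. Tuning the edge appearance probabilities does not remove the amplification. For the Ising ferromagnet on a large torus, at a temperature depending on $\varepsilon$, every choice has error $\Omega(\sqrt\varepsilon/\log(1/\varepsilon))$. Over all graphs, the worst-case error is $(1+o(1))/(e\log(1/\varepsilon))$.

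## 1 Introduction

A graphical model is often fitted in order to interpret later observations. When fitting and inference are both intractable, it is natural to use the same approximation for each. The pseudo-moment matching estimator of Wainwright, Jaakkola and Willsky [13] does so with the tree-reweighted bound on the log partition function [14]. It has a closed form, and tree-reweighted belief propagation (BP) on the fitted model returns the marginals of the data exactly. Once a new observation is included, this guarantee no longer applies. The size of the resulting bias, the effect of finite samples, and the role of the edge appearance probabilities were left open in [13].

The closest later work is that of Wainwright [12]. For a Gaussian mixture observation model, it bounds the increase in mean squared error in terms of a model-dependent Lipschitz constant, and argues that the inconsistency of the estimator offsets the error of inference. For ordinary BP, even the initial match can fail [7, 10]. Domke [5] compares surrogate likelihoods experimentally with losses defined on the predicted marginals. Guarantees on low-order marginals are available when the data are tree-structured or nearly so [1, 2]. We know of no earlier matching upper and lower bounds for the procedure of [13].

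One contribution of this paper is such a pair of bounds for the worst case over models (Theorem 1). The mechanism is a form of the double counting familiar from naive Bayes classifiers [4]. Suppose that a node disagrees with all of its neighbors at once, with probability $p$. The fitted model charges each incident edge separately, and assigns this event odds of about $p^d$, where $d$ is the total weight of those edges. A correct observation through a channel with flip rate $\varepsilon$ is then overruled as soon as $p^d<\varepsilon$. A similar comparison decides when it is optimal to report a noisy Markov chain unchanged [9]. In our setting it produces errors at rate $\varepsilon^{1/d}$, with infinite data and the correct graph. The upper bound shows that no interaction, however strong or long-ranged, produces a worse order of error than the largest weighted degree allows.

A second contribution concerns weights chosen with knowledge of the model and the channel. On a two-dimensional Ising ferromagnet at a suitable temperature, every choice of edge appearance probabilities amplifies bit flips, although tree-reweighted BP with the *true* parameters has error $O(\varepsilon)$ (Theorem 2). Thus the "wrong" model of [12] can be polynomially worse than the right one. Under Gaussian noise, by contrast, our bounds support the experiments of [12, 13]. On the torus, uniform tree-reweighting has optimal worst-case order, while ordinary BP loses at least a quarter of the error exponent.

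Section 2 fixes notation. Section 3 states and proves the worst-case bounds, along with a finite-sample version of the upper bound. Section 4 treats the torus and graphs of unbounded degree. Section 5 shows that smaller weights, outside the spanning tree polytope, remove the polynomial amplification. Section 6 lists the remaining gaps.

## 2 Notation and background

**Graphical models:** Let $G=(V,E)$ be a connected graph with $N\ge3$ nodes and maximum degree $\Delta$, and let $\Gamma(s)$ be the set of neighbors of $s$. Each variable takes values in $\mathcal X=\{0,\dots,m-1\}$, where $m\ge2$. A real parameter vector $\theta$ defines

$$\theta(\mathbf x)=\sum_{s\in V}\theta_s(x_s)+\sum_{(s,t)\in E}\theta_{st}(x_s,x_t),\qquad p(\mathbf x;\theta)\propto e^{\theta(\mathbf x)}.$$

We write $\mathcal P(G)$ for the set of these distributions. The marginals and conditionals of a distribution $P$ are denoted by $P_s$, $P_{st}$ and $P_{t|s}$. Logarithms are natural.

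**Tree-reweighted inference:** The spanning tree polytope $\mathbb T(G)$ consists of the vectors $\mu$ with $\mu_{st}=\Pr\{(s,t)\in\mathcal T\}$ for some random spanning tree $\mathcal T$. Let $\mathrm{TREE}(G)$ be the set of pseudomarginals $\mathbf T=\{T_s,T_{st}\}$, meaning distributions on nodes and edges such that $T_{st}$ has marginals $T_s$ and $T_t$. Tree-reweighted inference solves

$$\max_{\mathbf T\in\mathrm{TREE}(G)}\Big\{\theta\cdot\mathbf T+\sum_sH(T_s)-\sum_{(s,t)}\mu_{st}I(T_{st})\Big\},\tag{1}$$

where $H$ is entropy and $I$ is mutual information. We allow $\mu_{st}=0$ when $\theta_{st}=0$, in which case the edge is ignored.

We use two facts from [13, 14]. First, for $\mu\in\mathbb T(G)$ the maximizer is unique and strictly positive, and it satisfies the *admissibility* condition

$$\theta(\mathbf x)+\text{const}=\sum_s\log T_s(x_s)+\sum_{(s,t)}\mu_{st}\log\frac{T_{st}(x_s,x_t)}{T_s(x_s)T_t(x_t)}\quad\text{for all }\mathbf x.\tag{2}$$

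Second, for general weights in $[0,1]^E$, each fixed point of the reweighted message updates gives a strictly positive element of $\mathrm{TREE}(G)$ satisfying (2). Ordinary BP is the case $\mu\equiv1$. Our lower bounds for general weights hold whichever fixed point is used.

**Pseudo-moment matching:** Given the exact marginals of $P$, the estimator of [13] is

$$\widehat\theta_s(x_s)=\log P_s(x_s),\qquad \widehat\theta_{st}(x_s,x_t)=\mu_{st}\log\frac{P_{st}(x_s,x_t)}{P_s(x_s)P_t(x_t)}.\tag{3}$$

By (2), this is the only model for which (1) returns the marginals of $P$.

**Prediction from noisy observations:** A channel is a family of strictly positive probability densities $\{w_j: j\in\mathcal X\}$ with respect to a common measure. We draw $\mathbf X\sim P$ and observe $Z_s\sim w_{X_s}$, independently across nodes given $\mathbf X$. The prediction $\widehat{\mathbf T}$ is computed from the parameter $\widehat\theta+\delta$, where $\delta_s(j)=\log w_j(Z_s)$ and $\delta_{st}=0$. Its risk is

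$$R(P,\mu)=\frac1N\sum_s\mathbb E\Big[\tfrac12\|\widehat T_s-\mathbf e_{X_s}\|_2^2\Big],\tag{4}$$

where $\mathbf e_j$ is the point mass at $j$. Put $u_s=1-\widehat T_s(X_s)$. The loss at node $s$ lies between $u_s^2/2$ and $u_s^2\le u_s$, and it equals $u_s^2$ when $m=2$.

Let $R^*(P)$ be the risk of the exact posterior marginals. Then $R-R^*$ is half the mean squared distance between the predicted and exact posterior marginals. It therefore measures the bias discussed in [13].

## 3 Worst-case prediction error

### 3.1 Basic set-up

**Weighted degrees:** For $K\subseteq V$, let $\mu(s,K)=\sum_{t\in\Gamma(s)\cap K}\mu_{st}$. Define

$$d_s=\mu(s,V),\qquad D_s=\max_K\mu(s,K),\qquad D=\max_sD_s,$$

where $K$ ranges over the components of $G-s$. Let $b$ be the largest number of components of any $G-s$. If $G$ is 2-connected, then $b=1$ and $D_s=d_s$.

For $\mu\in\mathbb T(G)$, we have $\sum_sd_s=2N-2$, and $\mu(s,K)\ge1$ for every component $K$ of $G-s$. If $G$ is a tree, then $D=1$ and the prediction is exact. Otherwise $G$ has a 2-connected block with $n\ge3$ nodes. Its edges carry total weight $n-1$, so that $D\ge2-2/n\ge4/3$.

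**A channel functional:** Let $\ell_{jk}=\log(w_j/w_k)$, and let $\Pr_j$ and $\mathbb E_j$ refer to $Z\sim w_j$. For $d\ge0$, define

$$\Psi_d=\max_{j\ne k}\ \sup_{a\ge0}\ e^{-a}\,{\Pr}_j\{\ell_{jk}(Z)\le da\}.\tag{5}$$

This quantity is nondecreasing in $d$. Informally, $e^{-a}$ is the frequency of a local pattern, and $da$ is the evidence needed to convince the fitted model that it has occurred.

The value $\Psi_0$ serves as a benchmark, since

$$\frac{\Psi_0}{2m}\le\sup_{P\in\mathcal P(G)}R^*(P)\le(m-1)\Psi_0.\tag{6}$$

For the upper bound, guess the state maximizing $w_j(Z_s)$, ignoring the graph. For the lower bound, take $P$ uniform. The losses of any prediction against $\mathbf e_j$ and $\mathbf e_k$ sum to at least $1/2$, and $\int\min(w_j,w_k)\ge\Pr_j\{\ell_{jk}\le0\}$.

**Theorem 1.** *Fix any channel and any $\mu\in\mathbb T(G)$, and put $c_0=1/(8m^2(\Delta+2)^3)$.*

*(a) If $G$ contains a cycle, then*

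$$\frac{c_0}{N}\,\Psi_D\ \le\ \sup_{P\in\mathcal P(G)}R(P,\mu)\ \le\ 44\,m^{b+2}\,\Psi_D.$$

*(b) If $G$ is 3-connected and $\overline\Psi=\frac1N\sum_s\Psi_{d_s}$, then*

$$\frac{c_0}{7\Delta}\,\overline\Psi\ \le\ \sup_{P\in\mathcal P(G)}R(P,\mu)\ \le\ 308\,m^3\Delta^2\,\overline\Psi.$$

*Both lower bounds hold with the supremum restricted to zero-field Potts models with nonnegative couplings.*

### 3.2 Upper bounds

We compare the optimum of (1) with the point mass at the true configuration. Let $f(t)=\log(1+e^t)$, and define the local cost

$$A_s(\mathbf x)=-\log P_s(x_s)-\sum_{t\in\Gamma(s)}\mu_{st}\log P_{t|s}(x_t\mid x_s)\ \ge 0.$$

**Lemma 1 (Comparison with the truth).** *Let $\mu\in\mathbb T(G)$. For each realization $(\mathbf x,\mathbf z)$ and each $\tau>0$,*

$$\tau\sum_su_s\le\sum_s\sum_{k\ne x_s}f\big(A_s(\mathbf x)+\tau-\ell_{x_sk}(z_s)\big).$$

*Proof.* The point mass at $\mathbf x$ is feasible in (1), and its entropy and information terms vanish. Put $\Lambda=\widehat\theta\cdot\widehat{\mathbf T}-\widehat\theta(\mathbf x)$. Since $\widehat{\mathbf T}$ is optimal and $I\ge0$,

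$$0\le\Lambda+\sum_s\Big[H(\widehat T_s)-\sum_{k\ne x_s}\widehat T_s(k)\,\ell_{x_sk}(z_s)\Big].\tag{7}$$

Draw a spanning tree $\mathcal T$ with edge probabilities $\mu$, root it at a fixed node, and let $\pi(v)$ be the parent of $v$. Set $c_v(\mathbf y)=-\log P_{v|\pi(v)}(y_v\mid y_{\pi(v)})$, with $c_v(\mathbf y)=-\log P_v(y_v)$ at the root. Given $\mathcal T$, draw $\mathbf Y$ from the Markov distribution on $\mathcal T$ whose node and edge marginals are those of $\widehat{\mathbf T}$. Equation (3) gives

$$\Lambda=\mathbb E_{\mathcal T,\mathbf Y}\sum_v\big[c_v(\mathbf x)-c_v(\mathbf Y)\big].\tag{8}$$

The term for $v$ is at most $c_v(\mathbf x)$, and it vanishes unless $\mathbf Y$ differs from $\mathbf x$ at $v$ or at its parent. The sum in (8) is therefore at most

$$\sum_{s:\,Y_s\ne x_s}\Big[c_s(\mathbf x)+\sum_{t:\,\pi(t)=s}c_t(\mathbf x)\Big].$$

If $s$ is not the root, then $c_s(\mathbf x)\le-\log P_s(x_s)-\log P_{\pi(s)|s}(x_{\pi(s)}\mid x_s)$. Hence the bracket has mean at most $A_s(\mathbf x)$ over $\mathcal T$. For every tree we have $\Pr\{Y_s\ne x_s\mid\mathcal T\}=u_s$, and so $\Lambda\le\sum_su_sA_s(\mathbf x)$.

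Insert this bound into (7), add $\tau\sum_su_s$ to both sides, and write $g_{sk}=A_s(\mathbf x)+\tau-\ell_{x_sk}(z_s)$. By the Gibbs variational inequality, node $s$ contributes to the right side

$$H(\widehat T_s)+\sum_{k\ne x_s}\widehat T_s(k)g_{sk}\le\log\Big(1+\sum_{k\ne x_s}e^{g_{sk}}\Big)\le\sum_{k\ne x_s}f(g_{sk}).\qquad\square$$

The next two lemmas average this inequality over the noise and over the signal.

**Lemma 2 (Averaging over the channel).** *If $d\ge4/3$, $a\ge0$ and $j\ne k$, then $\mathbb E_jf(da-\ell_{jk})\le16\,d\,\Psi_d\,e^a$.*

*Proof.* Let $\kappa=1-1/d\ge1/4$ and $F(t)=\Pr_j\{\ell_{jk}\le t\}$. For $t\ge0$, definition (5) gives $F(t)\le\Psi_de^{t/d}$. For $r>0$, a change of measure and (5) for the reversed pair give

$$F(-r)=\mathbb E_k\big[e^{-\ell_{kj}};\,\ell_{kj}\ge r\big]\le\int_r^\infty e^{-v}\,{\Pr}_k\{\ell_{kj}\le v\}\,dv\le\frac{\Psi_d}{\kappa}e^{-\kappa r}.$$

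Now $\mathbb E_jf(da-\ell_{jk})=\int f'(da-t)F(t)\,dt$, and $f'(v)\le\min(1,e^v)$. Splitting the integral at $0$ and $da$ bounds it by

$$\Psi_d\big(\kappa^{-2}+de^a+\kappa^{-1}e^a\big).$$

Finally, $\kappa^{-2}+d+\kappa^{-1}=d/\kappa^2\le16d$. $\square$

**Lemma 3 (Averaging over the model).** *If $P\in\mathcal P(G)$, $\mu\in\mathbb T(G)$ and $d\ge D_s$, then $\mathbb E\,e^{A_s(\mathbf X)/d}\le m^{b+1}$.*

*Proof.* In each component $K$ of $G-s$, choose a neighbor $t$ of $s$ with probability $\mu_{st}/\mu(s,K)$. Let $J$ consist of $s$ and the chosen neighbors. By the Markov property, the chosen variables are independent given $X_s$. Since $d\ge\mu(s,K)\ge1$ for each $K$, it follows that

$$A_s(\mathbf x)/d\le\mathbb E_J[-\log P_J(x_J)].$$

Jensen's inequality now gives $\mathbb E\,e^{A_s(\mathbf X)/d}\le\mathbb E_J\,\mathbb E[1/P_J(X_J)]=\mathbb E_J\,m^{|J|}\le m^{b+1}$. $\square$

*Proof of the upper bounds in Theorem 1.* Choose numbers $d_s'\ge\max(D_s,4/3,\tau)$. In Lemma 1, condition on $\mathbf X$ and apply Lemma 2 with $d=d_s'$ and $a=1+A_s(\mathbf X)/d_s'$. Then apply Lemma 3. Since $16e<44$, we obtain

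$$R(P,\mu)\le\frac1N\sum_s\mathbb Eu_s\le\frac{44\,m^{b+2}}{\tau N}\sum_sd_s'\,\Psi_{d_s'}.\tag{9}$$

For part (a), take $d_s'=\tau=D$.

For part (b), take $\tau=1$ and $d_s'=\max(d_s,4/3)\le\Delta$. Here $N\ge4$, so the mean of the $d_s$ is at least $3/2$. At least $N/(6\Delta)$ nodes therefore have $d_s\ge4/3$, which implies $\Psi_{4/3}\le6\Delta\overline\Psi$. Thus $\frac1N\sum_s\Psi_{d_s'}\le\overline\Psi+\Psi_{4/3}\le7\Delta\overline\Psi$, and (9) gives the claim. $\square$

A version of the upper bound needs neither exact marginals nor a correctly specified model.

**Corollary 1 (Finite samples).** *Fix $\mu\in\mathbb T(G)$, and let $d=\max_sd_s$. Let $P$ be any distribution on $\mathcal X^N$. From $M\ge m^2$ independent training samples with pair counts $n_{st}(j,k)$, form*

$$\widetilde P_{st}(j,k)=\frac{n_{st}(j,k)+1}{M+m^2},$$

*and use these distributions and their marginals in (3). Then the expected risk on a fresh pair $(\mathbf X,\mathbf Z)$ is at most $88m^3\Psi_d$.*

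*Proof.* The $\widetilde P_{st}$ are positive and consistent on nodes, so Lemma 1 holds with $\widetilde P$ in the definition of $A_s$. Since $1\le d_s\le d$,

$$A_s(\mathbf x)/d\le-\sum_t(\mu_{st}/d_s)\log\widetilde P_{st}(x_s,x_t).$$

If $n$ is binomial with parameters $M$ and $q>0$, then $\mathbb E[1/(n+1)]\le1/((M+1)q)$. Hence

$$\mathbb E[1/\widetilde P_{st}(X_s,X_t)]\le m^2(M+m^2)/(M+1)\le2m^2.$$

By Jensen's inequality, $\mathbb Ee^{A_s/d}\le2m^2$. This replaces Lemma 3 in the proof of (9), with $d_s'=\tau=d\ge4/3$. $\square$

### 3.3 Lower bounds

The lower bounds use only admissibility. Let $\mathbf x'$ be obtained from $\mathbf x$ by changing $x_s=j$ to $k$. Subtracting the two instances of (2) gives

$$e^{\theta(\mathbf x)-\theta(\mathbf x')}=\frac{T_s(j)}{T_s(k)}\prod_{t\in\Gamma(s)}\left[\frac{T_{t|s}(x_t\mid j)}{T_{t|s}(x_t\mid k)}\right]^{\mu_{st}}.\tag{10}$$

For $\theta=\widehat\theta+\delta$, the left side equals

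$$O_s=e^{\ell_{jk}(z_s)}\,\frac{P_s(j)}{P_s(k)}\prod_{t\in\Gamma(s)}\left[\frac{P_{t|s}(x_t\mid j)}{P_{t|s}(x_t\mid k)}\right]^{\mu_{st}}.\tag{11}$$

These are the odds of $\mathbf x$ against $\mathbf x'$ under the fitted posterior.

**Lemma 4 (Local obstruction).** *Let $\mu\in[0,1]^E$, let $\mathbf x$ be the true configuration, and let $u=\max\{u_t:t\in\Gamma(s)\cup\{s\}\}$. If $u<1/2$ and $r=u/(1-u)$, then*

$$O_s\ge(1-r)^{d_s}/r.$$

*In particular, if $d_s\ge1$ and $O_s\le1$, then $u\ge1/(d_s+2)$.*

*Proof.* We have $\widehat T_s(j)/\widehat T_s(k)\ge1/r$. For each neighbor $t$, we also have $\widehat T_{t|s}(x_t\mid j)\ge1-u_t/\widehat T_s(j)\ge1-r$ and $\widehat T_{t|s}(x_t\mid k)\le1$. Substituting in (10) proves the first claim. If $u<1/(d_s+2)$, then $r<1/(d_s+1)$. In that case $(1-r)^{d_s}\ge1-d_sr>r$, so that $O_s>1$. $\square$

We next construct models in which prescribed nodes sometimes disagree with a nearly constant background.

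**Lemma 5 (Isolated disagreements).** *Let $\mu\in[0,1]^E$. Let $S$ be a nonempty independent set, and let $K\subseteq V\setminus S$ induce a connected subgraph, with $\mu(s,K)\ge1$ for every $s\in S$. Then, over zero-field Potts models with nonnegative couplings,*

$$\sup_PR(P,\mu)\ge\frac{c_0}{N}\sum_{s\in S}\Psi_{\mu(s,K)}.$$

*Proof.* For each $s\in S$, fix states $j_s\ne k_s$ and a number $a_s\ge0$, and put $p_s=e^{-a_s}/(2m)$. Take a spanning tree of $K$, and attach each $s\in S$ to one of its neighbors in $K$. Give a root in $K$ a uniform state, and propagate it along this tree. Across an edge inside $K$, the state moves to each other state with probability $\eta>0$. Across the edge to $s$, it moves to each other state with probability $p_s$. All remaining nodes are independent and uniform. For small $\eta$, this is a Potts model of the required kind, with uniform node marginals.

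Let $\mathcal E_s$ be the event that $X_s=j_s$ and that all nodes of $K$ are in state $k_s$. As $\eta\to0$, we have $\Pr(\mathcal E_s)\to p_s/m$, and for each $t\in\Gamma(s)\cap K$,

$$\frac{P_{t|s}(k_s\mid j_s)}{P_{t|s}(k_s\mid k_s)}\longrightarrow\frac{p_s}{1-(m-1)p_s}<e^{-a_s}.$$

Fix $\eta$ so small that, for all $s\in S$, these ratios are at most $e^{-a_s}$ and $\Pr(\mathcal E_s)\ge e^{-a_s}/(4m^2)$. Neighbors of $s$ outside $K$ are not in $S$. They are therefore independent of $X_s$, and contribute a factor of one to (11).

Consequently $O_s\le1$ whenever $\mathcal E_s$ occurs and $\ell_{j_sk_s}(Z_s)\le\mu(s,K)a_s$. By Lemma 4, some node of $\Gamma(s)\cup\{s\}$ then has loss at least $1/(2(\Delta+2)^2)$. Each node belongs to at most $\Delta$ of these neighborhoods, so

$$N\,R(P,\mu)\ge c_0\sum_{s\in S}e^{-a_s}\,{\Pr}_{j_s}\{\ell_{j_sk_s}\le\mu(s,K)a_s\}.$$

Take the supremum over $(j_s,k_s,a_s)$ separately for each $s$. $\square$

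To avoid the factor $1/N$, we need many such nodes whose removal leaves the graph connected.

**Lemma 6 (Nonseparating sets).** *Let $G$ be 3-connected, with node weights $y_s\ge0$. There is a nonempty independent set $S$ such that $G-S$ is connected and $\sum_{s\in S}y_s\ge\frac1{7\Delta}\sum_{s\in V}y_s$.*

*Proof.* Scan the nodes in nonincreasing order of weight. Accept a node if the accepted set remains independent and its complement remains connected. The first node is accepted. By summation by parts, it suffices to prove $|U|\le7\Delta|S|$ for every nonempty initial segment $U$, where $S$ now denotes the accepted part of $U$.

Let $B$ be the set of neighbors of $S$, and let $G'=G-S$. Call the nodes of $U\setminus(S\cup B)$ *blocked*. When a blocked node $v$ was scanned, it was a cut vertex of $G-S'$ for some $S'\subseteq S$. Each component of $G-S'-v$ contains a neighbor of $v$, and no neighbor of $v$ lies in $S$. Hence $G'-v$ is also disconnected. Each of its components meets $B$, because $G-v$ is connected. Thus every blocked node separates two nodes of $B$ in $G'$.

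Let $\mathcal S$ be a minimal subtree of $G'$ containing $B$. It contains every blocked node, and its leaves lie in $B$. It therefore has fewer than $|B|$ nodes of degree at least three. Deleting these nodes and $B$ leaves fewer than $2|B|$ paths, all of whose nodes have degree two in $\mathcal S$.

Suppose that one of these paths contains three blocked nodes $v_1,v_2,v_3$, in that order. By 3-connectivity, there is a path from $v_2$ to $S$ avoiding $v_1$ and $v_3$. Stopping at its first node $t\in B$ gives a path in $G'-\{v_1,v_3\}$. In $\mathcal S$, the node $t$ is separated from $v_2$ by $v_1$ or by $v_3$, say by $v_1$. The new path then joins the two components of $\mathcal S-v_1$. So all of $B$ lies in one component of $G'-v_1$, which is a contradiction.

Each path thus contains at most two blocked nodes, and there are at most $5|B|$ blocked nodes in total. It follows that $|U|\le|S|+6|B|\le7\Delta|S|$. $\square$

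*Proof of the lower bounds in Theorem 1.* For part (a), apply Lemma 5 to $S=\{s\}$ and a component $K$ of $G-s$ with $\mu(s,K)=D$. For part (b), obtain $S$ from Lemma 6 with $y_s=\Psi_{d_s}$. Then apply Lemma 5 with $K=V\setminus S$, for which $\mu(s,K)=d_s$ for every $s\in S$. $\square$

### 3.4 Bit flips and Gaussian noise

Let $m=2$. The *bit-flip channel* changes its input with probability $\varepsilon\in(0,1/2)$, and for it we put $L=\log((1-\varepsilon)/\varepsilon)$. The *Gaussian channel* returns $\sqrt\gamma\,(2X_s-1)$ plus standard normal noise, and for it we put $L=2\gamma$. The benchmarks are $\Psi_0=\varepsilon$ and $\Psi_0=Q(\sqrt\gamma)$ respectively, where $Q$ is the standard normal tail.

**Corollary 2.** *Let $m=2$, and fix a graph $G$ with a cycle and weights $\mu\in\mathbb T(G)$.*

*(a) For bit flips, $\sup_PR(P,\mu)=\Theta(\varepsilon^{1/D})$ as $\varepsilon\to0$.*

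*(b) For Gaussian noise, as $\gamma\to\infty$,*

$$\sup_PR(P,\mu)=\begin{cases}\Theta\big(Q(\sqrt\gamma)\big),&D\le2,\\[2pt] \Theta\big(\gamma^{-1/2}e^{-2\gamma(D-1)/D^2}\big),&D>2.\end{cases}$$

*Proof.* For bit flips, $\ell_{jk}=\pm L$, so that $\Psi_d=e^{-L/d}$ for $d\ge1$.

For Gaussian noise, $\ell_{jk}$ is normal with mean $2\gamma$ and variance $4\gamma$. Writing $\lambda=2\sqrt\gamma/d$, we get

$$\Psi_d=e^{-2\gamma/d}\sup_{v\le\sqrt\gamma}e^{\lambda v}Q(v).$$

For $v\ge0$, the quantity $e^{\lambda v}Q(v)$ is within absolute constant factors of $e^{\lambda^2/2}e^{-(v-\lambda)^2/2}/(1+v)$. For $v<0$ it is at most one. If $d\ge2$, then $v=\lambda$ is allowed. Since $(1+\lambda)/(1+v)\le1+|v-\lambda|$ for $v\ge 0$, the supremum has order $e^{\lambda^2/2}/(1+\lambda)$. This gives the stated rate for $d>2$. It also gives $\Psi_2=\Theta(\Psi_0)$, and monotonicity covers $d<2$. Both parts now follow from Theorem 1(a). $\square$

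For $D>2$, the Gaussian exponent $2\gamma(D-1)/D^2$ is strictly smaller than the optimal exponent $\gamma/2$. A 2-connected graph therefore admits fixed edge appearance probabilities of optimal worst-case order exactly when the set $\{\mu\in\mathbb T(G):d_s\le2\text{ for all }s\}$ is nonempty. This set is the standard linear relaxation of the Hamiltonian path problem. It is nonempty for every rectangular grid, and empty for $K_{2,n}$ with $n\ge4$. Under bit flips, fixed edge appearance probabilities achieve the optimal order only when $G$ is a tree.

## 4 Examples and the choice of weights

Theorem 1 fixes the weights before the model. Theorems 2(b) and 3(b) below allow the weights to depend on both the model and the channel, though not on the new observation.

### 4.1 The Ising model on the torus

Let $G$ be the $n\times n$ torus with $n\ge4$. Let $P^\beta$ be the zero-field Ising model on $G$, with spins $\pm1$ and coupling $\beta>0$ on every edge.

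**Theorem 2.** *There are absolute constants $c,C>0$ such that the following hold.*

*(a) For any binary-input channel and constant weights $\mu_{st}=d/4$ with $1\le d\le4$, we have $\sup_\beta R(P^\beta,\mu)\ge c\,\Psi_d$.*

*(b) For the bit-flip channel and $N\ge L+6$, there is a coupling $\beta$ such that*

$$R(P^\beta,\mu)\ge\frac{c\sqrt\varepsilon}{L+6}\qquad\text{for every }\mu\in\mathbb T(G).$$

*For the same model and any strictly positive $\mu\in\mathbb T(G)$, tree-reweighted inference with the true parameter in place of $\widehat\theta$ has risk at most $C\varepsilon$.*

*Proof.* Put $\lambda=e^{-2\beta}$, and let $\rho$ be the odds that the two ends of an edge disagree. By symmetry, $\rho$ is the same for all edges. We first show that

$$\rho\le81\lambda^4.\tag{12}$$

The nodes $(0,0)$ and $(1,0)$ are joined by four internally disjoint paths of lengths $1,3,3,9$. These are the edge itself, the detours around its two adjacent squares, and the path with corners $(-1,0),(-1,2),(2,2),(2,0)$.

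Griffiths' second inequality [6] states that pair correlations in a zero-field ferromagnet are nondecreasing in each coupling. Deleting all other edges can therefore only increase $\rho$. A path of length $k$ has disagreement odds

$$\frac{\sum_{i\text{ odd}}\binom ki\lambda^i}{\sum_{i\text{ even}}\binom ki\lambda^i}\le k\lambda,$$

and odds multiply over parallel paths. This proves (12). As $\rho$ is continuous in $\beta$ and equals one at $\beta=0$, it takes every value in $(0,1)$.

Suppose that $\rho\le1/8$, and let $j\ne k$ be the two states. A node and its four neighbors are all in state $k$ with probability at least $(1-4\rho)/2\ge1/4$. Flipping the central spin multiplies this probability by $\lambda^4$. Thus the event that $X_s=j$ while all neighbors equal $k$ has probability at least $\rho/324$.

On this event, $O_s=e^{\ell_{jk}(Z_s)}\rho^{d_s}$. If $O_s\le1$, then Lemma 4 gives a loss of at least $1/36$ at $s$ or at a neighbor. Each node lies in five such neighborhoods. Hence, whenever all $d_s\in[1,4]$,

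$$R(P^\beta,\mu)\ge\frac{\rho}{324\cdot180}\cdot\frac1N\sum_s{\Pr}_j\{\ell_{jk}\le d_s\log(1/\rho)\}.\tag{13}$$

Part (a) follows by setting $\rho=e^{-a}/8$ and taking the supremum over $a$, $j$ and $k$.

For part (b), set $\rho=e^{-L/2-3}\ge e^{-3}\sqrt\varepsilon$ and $\eta=12/(L+6)$. The probability in (13) equals one at every node with $d_s\ge2-\eta$. If $\varphi$ is the fraction of such nodes, then $2-2/N\le2-\eta+4\varphi$. It follows that $\varphi\ge5/(2(L+6))$, which proves the lower bound.

Finally, run inference with the true parameter plus $\delta$, and suppose that $Z_s=X_s=j$. Equation (10) holds for every $\mathbf x$ with $x_s=j$, so we may choose each $x_t$ to satisfy $T_{t|s}(x_t\mid j)\le T_{t|s}(x_t\mid k)$. This gives $T_s(j)/T_s(k)\ge e^{L-8\beta}$. By (12),

$$u_s\le\lambda^{-4}e^{-L}\le81e^3e^{-L/2}.$$

The risk is therefore at most $\varepsilon+81^2e^6e^{-L}\le C\varepsilon$. $\square$

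By edge transitivity, the uniform weights with $d=2-2/N$ lie in $\mathbb T(G)$. Theorem 1(a) bounds their risk under bit flips by $O(\sqrt\varepsilon)$, so part (b) is tight up to its logarithmic factor. Under Gaussian noise, the same weights have risk $O(Q(\sqrt\gamma))$ for every binary model on every torus. Ordinary BP has $d=4$, so part (a) gives it worst-case risk $\Omega(\gamma^{-1/2}e^{-3\gamma/8})$, however its fixed point is selected.

### 4.2 Graphs of unbounded degree

Without a bound on the weighted degrees, the worst-case error decays only as the reciprocal of $L$.

**Theorem 3.** *Let $m=2$, and consider either the bit-flip channel or the Gaussian channel.*

*(a) As $L\to\infty$,*

$$\sup_G\ \sup_{\mu\in\mathbb T(G)}\ \sup_{P\in\mathcal P(G)}R(P,\mu)=\frac{1+o(1)}{eL}.$$

*(b) For every $L>0$, there are a graph $G$ and a model $P\in\mathcal P(G)$ such that $R(P,\mu)\ge1/(250(7L+3))$ for all $\mu\in\mathbb T(G)$.*

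*Proof.* Let $\ell_s$ be the log likelihood ratio at $s$ in favor of the true state. For both channels, these variables are identically distributed and independent of $\mathbf X$, and $\ell_s/L\to1$ in probability. Fix $\eta\in(0,1)$. Since $f$ is increasing and 1-Lipschitz,

$$\mathbb Ef\big(\log2+(1-\eta)L-\ell_s\big)\le f(\log2-\eta L/2)+\mathbb E\big((1-\eta/2)L-\ell_s\big)_+\longrightarrow0.\tag{14}$$

*Upper bound in (a).* We refine the estimate of (8). For a node $v$ with parent $\pi$, let

$$g_v(\mathbf x)=\left(\log\frac{P_{v|\pi}(x_v\mid1-x_\pi)}{P_{v|\pi}(x_v\mid x_\pi)}\right)_+,$$

and let $g_v=0$ at the root. Then

$$c_v(\mathbf x)-c_v(\mathbf y)\le c_v(\mathbf x)\,\mathbf 1\{y_v\ne x_v\}+g_v(\mathbf x).$$

The ratio in $g_v$ has mean one under $P$, and $(\log t)_+\le t/e$. Hence $\mathbb Eg_v(\mathbf X)\le1/e$. We also have $\mathbb Ee^{c_v(\mathbf X)}=2$.

Let $\bar g_v$ and $\bar c_v$ be the averages over $\mathcal T$. They satisfy $\mathbb E\bar g_v\le1/e$ and, by convexity, $\mathbb Ee^{\bar c_v}\le2$. The argument of Lemma 1 now gives

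$$\tau\sum_vu_v\le\sum_v\big[\bar g_v+f(\bar c_v+\tau-\ell_v)\big].$$

Take $\tau=(1-\eta)L$. The last term is concave and increasing in $e^{\bar c_v}$, so its mean is bounded by the left side of (14). Thus $R\le(1/e+o(1))/((1-\eta)L)$, uniformly in $G$, $\mu$ and $P$. Now let $\eta\to0$.

*Lower bound in (a).* Join a hub $h$ to each node of a path $v_1,\dots,v_n$, where $n=\lceil(1+\eta)L/(1-\eta)\rceil$. Give the spokes weight one and the path edges weight zero. Let $P$ be the Markov chain $h,v_1,\dots,v_n$ with

$$P_h(1)=\eta,\qquad P_{v_1|h}(1\mid0)=e^{-1},\qquad P_{v_1|h}(1\mid1)=e^{-\eta},$$

in which each later node copies its predecessor with flip probability $\zeta>0$. The prediction is exact inference on the fitted star. Its risk is continuous as $\zeta\to0$, so we may evaluate it at $\zeta=0$.

With probability $(1-\eta)/e$, the hub is $0$ and the whole path is $1$. The predicted log odds of $1$ against $0$ at the hub are then

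$$\log\frac\eta{1-\eta}-\ell_h+\sum_{i=1}^n\log\frac{e^{\ell_{v_i}-\eta}+1-e^{-\eta}}{e^{\ell_{v_i}-1}+1-e^{-1}}.$$

Each summand is bounded by a constant depending on $\eta$, and tends to $1-\eta$ in probability. After division by $L$, the log odds therefore tend to $\eta$ in probability, so the loss at the hub tends to one. Thus $R\ge(1-\eta-o(1))/(e(n+1))$. Letting $\eta\to0$ completes the proof of (a).

*Part (b).* Take two adjacent hubs $h$ and $h'$, each joined to the same $n=\lceil7L\rceil$ outer nodes. Let $X_h$ and $X_{h'}$ be independent fair bits. Given these bits, let the outer nodes be independent with log odds $J(2X_h+2X_{h'}-3)$. The conditional normalizer depends only on the hubs, so this model lies in $\mathcal P(G)$.

As $J\to\infty$, each outer node becomes the product $X_hX_{h'}$. Fix $J$ so large that both of the following hold:

- Each outer node $t$ satisfies $P_{t|h}(0\mid1)/P_{t|h}(0\mid0)\le9/16$.
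- The event that $h$ is the only node in state $1$ has probability at least $1/5$.

Every $\mu\in\mathbb T(G)$ puts weight at least $n$ between the hubs and the outer nodes. By symmetry, we may assume that $h$ carries weight $d\ge n/2$ of this total. Note that $d_h\le d+1$. With probability at least $1/10$, the event above occurs and $\ell_h\le L$. Since $\frac72\log\frac43>1$, we then have

$$O_h\le e^L(9/16)^d\le(3/4)^d.$$

If every $u_t$ were at most $1/5$, Lemma 4 would give $O_h\ge4(3/4)^{d+1}$, a contradiction. Some node therefore has loss at least $1/25$, and $R\ge1/(250(n+2))$. $\square$

## 5 Weights outside the spanning tree polytope

Edge appearance probabilities have mean weighted degree $2-2/N$. Suppose instead that $\mu\ge0$ and $d_s\le1$ for all $s$, so that $\mu$ is a fractional matching. Give each edge $\alpha=(s,t)$ the coefficient $\nu_\alpha=\mu_{st}$, and each node $\alpha=s$ the coefficient $\nu_\alpha=1-d_s$.

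The entropy in (1) becomes $\sum_\alpha\nu_\alpha H(T_\alpha)$. Its coefficients are nonnegative, and sum to one over the regions containing any given node. By the fractional form of Shearer's inequality [8], such a combination bounds the joint entropy from above. Thus (1) remains a convex upper bound on the log partition function. The resulting method is related to piecewise training [11]. Its analysis uses Csiszár's Pythagorean argument for information projections [3].

**Theorem 4.** *Let $\mu$ be a fractional matching. For every strictly positive distribution $P$ and every channel, the maximizer $\widehat{\mathbf T}$ of (1) at $\widehat\theta+\delta$ satisfies*

$$N\,R(P,\mu)\le\sum_s\mathbb E\log\frac1{\widehat T_s(X_s)}\le2\sum_sH(X_s\mid Z_s).$$

*In particular, $R=O(\varepsilon\log(1/\varepsilon))$ under bit flips, on every graph.*

*Proof.* Let $\Pi_\alpha$ be the true posterior of $X_\alpha$ given $Z_\alpha$ alone. Substituting (3) shows that, up to a term independent of $\mathbf T$, the objective in (1) is

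$$-\sum_\alpha\nu_\alpha\,\mathrm{KL}(T_\alpha\,\|\,\Pi_\alpha).$$

Entropy has infinite inward slope at the boundary, so $\widehat T_\alpha$ is strictly positive whenever $\nu_\alpha>0$. First-order optimality in the direction of the point mass at $\mathbf X$ gives

$$\sum_\alpha\nu_\alpha\log\frac{\widehat T_\alpha(X_\alpha)}{\Pi_\alpha(X_\alpha)}\ge\sum_\alpha\nu_\alpha\,\mathrm{KL}(\widehat T_\alpha\,\|\,\Pi_\alpha)\ge0.$$

Each region has at most two nodes, and $\widehat T_s(X_s)\ge\widehat T_\alpha(X_\alpha)$ for $s\in\alpha$. Therefore

$$\sum_s\mathbb E\log\frac1{\widehat T_s(X_s)}\le2\sum_\alpha\nu_\alpha\,\mathbb E\log\frac1{\widehat T_\alpha(X_\alpha)}\le2\sum_\alpha\nu_\alpha H(X_\alpha\mid Z_\alpha)\le2\sum_sH(X_s\mid Z_s).$$

The bound on $R$ follows from $u_s\le-\log(1-u_s)$. Under bit flips, $H(X_s\mid Z_s)$ is at most the binary entropy of $\varepsilon$. $\square$

The threshold $d_s\le1$ cannot be raised. On a fixed 2-connected graph, Lemma 5 gives worst-case risk $\Omega(\varepsilon^{1/d_s})$ for any weights in $[0,1]^E$ that have a node with $d_s>1$. The price of fractional matchings is that the prediction is, in general, no longer exact on trees.

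## 6 Discussion

Matching the marginals before an observation arrives does not protect a prediction against the noise in that observation. For tree-reweighted pseudo-moment matching, the worst-case loss is determined by the weighted degrees through the functional $\Psi_d$. Polynomial amplification begins above weighted degree one for bit flips, and above weighted degree two for Gaussian noise. Spanning trees have mean degree just below two, which places the method between these thresholds when the degrees can be balanced. This suggests choosing the edge appearance probabilities to minimize $D$, which is a linear program over $\mathbb T(G)$.

Our lower bounds concern models that depend on the noise level. They do not assert amplification for a fixed model as the noise vanishes, and their constants have not been optimized. A logarithmic gap remains in Theorem 2(b), and we do not know whether the logarithm in the bit-flip bound of Theorem 4 is necessary. It also remains open to find the corresponding rates for convex combinations of hypertrees.
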